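# Near-optimal policies for sequential stochastic assignment with unordered time-dependent random success rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential stochastic assignment problem with any number of heterogeneous workers whose success rates, and whose order, change at every arrival. All values are nonnegative and finitely supported, and the workers' distributions may depend on which of $r$ conditions accompanies the task. In the first model, each success rate is a martingale times an independently redrawn factor, and the tasks may be dependent. The martingales and the dependence are given by an explicit scenario tree. A polynomial-time policy earns a fraction $1-\varepsilon$ of the optimum, less an additive term of order $r^2\varepsilon^{-10}$ times the scale of a single reward. In the second model, there is no martingale factor and the tasks are independent, though not necessarily identically distributed. Here we remove the additive term and obtain an efficient polynomial-time approximation scheme for every fixed $r$. Exact solution of this model is NP-hard even for $r=1$.

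*Keywords:* Sequential stochastic assignment; random success rates; approximation scheme

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60G40, 68W25

## 1. Introduction

In the sequential stochastic assignment problem (SSAP) of Derman, Lieberman and Ross [10], $n$ tasks arrive one at a time, and each must immediately receive one of $n$ workers. A worker serves only once. Giving a task of value $x$ to a worker with success rate $p$ earns $px$. For fixed success rates and independent, identically distributed (i.i.d.) tasks, the optimal policy uses breakpoints: a task in the $i$th highest interval goes to the $i$th best remaining worker. Kennedy [13] extended this rule to dependent tasks, and Khatibi et al. [14] considered random success rates.

Baharian, Khatibi and Jacobson [4] let the success rates take new values at each arrival. Their Theorems 2 and 3 extend the breakpoint rule to martingale success rates, provided that the order of the workers never changes. For workers with distinct distributions and no fixed order, their Theorems 5 and 6 cover two workers, and two workers together with a third of value zero. For larger problems they find no pattern and suggest backward induction, which runs over all $2^n$ sets of workers.

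Related questions have been studied for online stochastic matching, where an arrival can be rejected without using up a worker. For independent arrivals, the optimal online value can be approximated within constant factors such as $0.51$ [17] and $0.678$ [8]. It is PSPACE-hard to approximate within some constant [17], and Teng and Yang [19] recently proved APX-hardness for i.i.d. arrivals. Correlated arrivals are treated in [3] and [9]. Approximation schemes are known for laminar selection problems [2], and for choosing $k$ independent random variables with the largest expected maximum [16], [18]. The latter is the case of our second model in which only one task has positive value.

This paper treats unordered workers for every $n$, with nonnegative, finitely supported data.

- Theorem 1 removes the fixed-order assumption from the martingale models of [4], and also allows independently redrawn factors. Its policy runs in time polynomial in the size of the scenario tree. When all values lie in $[0,1]$ and the number of conditions is fixed, it loses $O(n^{10/11})$. The breakpoint rule can lose almost the entire reward once the order may change.
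- Theorem 2 treats any number of independently redrawn workers with distinct distributions, and independent tasks whose laws may change arbitrarily over time. It earns $(1-\varepsilon)$ times the optimum in time $f(r,\varepsilon)$ times a fixed polynomial, where $r$ is the number of conditions. No boundedness or large-market assumption is needed.

Both are approximation results rather than closed forms, and the function $f$ is enormous. Remark 2 explains why an efficient exact solution should not be expected.

Several tools come from earlier work. Our single-task constraints are a convex variant of Border's inequalities [6], implemented by random priority lists as in [1]. Discarding workers to control correlations appears in [7]. Combining dynamic programming for a small part of an instance with a linear program for the rest follows [2]. The conditioning in Lemma 5 is in the spirit of correlation rounding [5].

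Section 2 describes the two models and proves the theorems. Section 3 lists open questions.

## 2. Model description

At the start of period $t$ there are $n_t=n-t+1$ unused workers. Task $t$ is a pair $\theta_t=(Z_t,X_t)$, where $X_t\ge0$ is its value and $Z_t\in\{1,\dots,r\}$ is a *condition*, such as a state of the market. Worker $i$ has success rate

$$p_t(i)=M_t(i)\,\xi_t(i),\qquad \xi_t(i)=Q_{i,Z_t}(U_t(i)).$$

The $U_t(i)$ are independent uniform variables on $(0,1)$, independent of the tasks and of the factors $M_t(i)\ge0$. The function $Q_{i,z}\ge0$ is the nonincreasing quantile function of a distribution $F_{i,z}$. By rescaling task values, we assume that every $F_{i,z}$ has mean at most 1. Thus $Q_{i,z}(u)\le1/u$.

After seeing $\theta_t$, $M_t$ and $\xi_t$, the decision maker assigns an unused worker $i$ and earns $X_tp_t(i)$. Let OPT be the optimal expected total reward. All distributions have finite support and are listed with rational data. Policies may randomize, and their running times are expected times. A policy may be assumed to see $U_t$, since it can sample it given $\xi_t$.

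It is convenient to let a policy *hold* a shrinking set of unused workers, and to let it *pass* on a task. Passing means assigning an unused worker that is no longer held, and we count its reward as zero. This is possible whenever at most $n_t-1$ workers are held at the end of period $t$.

In the proofs, $1/\varepsilon\ge10$ is an integer and $O(\cdot)$ hides absolute constants. The theorems follow on rescaling $\varepsilon$. A task $(z,x)$ with $x>0$ belongs to *class* $(z,k)$ if

$$2(1-\varepsilon)^k<x\le2(1-\varepsilon)^{k-1}.\tag{1}$$

### 2.1. Model A

In model A, an observed environment $w_1,\dots,w_n$ walks down an explicitly given rooted tree with known transition probabilities. A random first node is handled by conditioning on it. Node $w$ specifies a task law $G_w$ and numbers $M_w(i)$. Given the path, the tasks are independent with laws $G_{w_t}$. For each $i$, the process $M_t(i)=M_{w_t}(i)$ is a martingale along the tree.

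No order among the workers is assumed. Taking $\xi\equiv1$ and letting nodes record histories gives the finitely supported, nonnegative instances of models I.2 and I.3 of [4], without their order assumption. Put

$$\Gamma=\mathbb E\Big[\max_tX_t\cdot\max_{t,i}M_t(i)\Big].$$

**Theorem 1.** *In model A, for every $\varepsilon\in(0,1)$, there is a policy with expected total reward at least*

$$(1-\varepsilon)\,\mathrm{OPT}-Cr^2\varepsilon^{-10}\,\Gamma,$$

*where $C$ is an absolute constant. It can be computed and run in time polynomial in $1/\varepsilon$ and the size of the instance, including the tree.*

Fix $\delta\le\varepsilon^3$, and call worker $i$ *active* in period $t$ if $U_t(i)\le\delta$. We first show that a linear program nearly captures the policies that use only active workers. For later use, we allow a set $R$ of *tracked* workers who are exempt from this restriction. The others are *bulk* workers. In model A, $R=\emptyset$.

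Consider one task. A bulk worker $i$ who is present and active makes the *offer* $(i,\xi(i))$. Let $f_i(v)$ be the probability of the offer $(i,v)$ when $i$ is present. Each member $j$ of a given set $h\subseteq R$ always makes the offer $(j,\xi(j))$. The tracked offers may have any joint law that is independent of the bulk values.

For a set $A$ of offers and a vector $q\ge0$ indexed by bulk workers, put

$$f_i(A)=\sum_{v:(i,v)\in A}f_i(v)\le\delta,\qquad\Lambda_q(A)=\sum_iq_if_i(A).$$

Let $\pi(A)$ be the probability that no tracked offer in $A$ is made.

Define $g(k\delta+c)=(1-\delta)^k(1-c)$ for integers $k\ge0$ and $0\le c\le\delta$. This function is convex, decreasing and piecewise linear. It satisfies $1-x\le g(x)\le e^{-x}$ and $|g'(x)|\le e^{\delta-x}$. Moreover,

$$g\Big(\sum_i c_i\Big)\le\prod_i(1-c_i)\quad\text{for }c_i\in[0,\delta],\qquad g(x+x')\le g(x)g(x').\tag{2}$$

The first inequality holds because moving two $c_i$ apart, with their sum fixed, decreases the product. The second follows from the first.

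Writing $y(A)=\sum_{a\in A}y(a)$, we use the constraints

$$y\ge0,\qquad y(A)\le\rho_q(A):=1-\pi(A)\,g(\Lambda_q(A))\quad\text{for all }A.\tag{3}$$

They define a convex set of pairs $(q,y)$ that contains the origin. They are preserved when $q$ increases.

The function $\rho_q$ is nondecreasing and submodular, since a product of nonnegative, nonincreasing, supermodular functions is supermodular. We use the following standard facts [11], [12].

- For fixed $q$, each vertex of the polymatroid (3) comes from an ordered list of offers. An offer $a$ with predecessor set $A$ receives $\rho_q(A\cup\{a\})-\rho_q(A)$, and unlisted offers receive zero.
- A point of the polymatroid can be written as a convex combination of such vertices, with their lists, in polynomial time.
- Submodular functions can be minimized in polynomial time, and polynomial-time separation gives polynomial-time linear optimization.

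Since $g$ is the maximum of its affine pieces, linear programs containing (3) are therefore solvable in polynomial time whenever $\pi$ can be evaluated in polynomial time.

Call a random set $S$ of bulk workers *balanced for* $q$ if

$$\mathbb P(J\subseteq S)\le\prod_{i\in J}(1-2\varepsilon)q_i$$

for all $J$, with equality when $|J|=1$. For such a set, weights $c_j\in[0,c]$ and $\zeta>0$,

$$\mathbb P\Big(\sum_{j\in S\setminus\{i\}}c_j\ge(1-\varepsilon)\sum_jc_jq_j+\zeta\ \Big|\ i\in S\Big)\le e^{-\varepsilon\zeta/c}.\tag{4}$$

The same bound holds for the sum over $S$ without conditioning. To prove it, expand $\prod_{j\in S\setminus\{i\}}\big(1+(e^{\varepsilon c_j/c}-1)\big)$ over subsets and use $e^x-1\le(1+\varepsilon)x$ for $0\le x\le\varepsilon$. The conditional mean of this product is at most $\exp\big((1-\varepsilon)(\varepsilon/c)\sum_j c_jq_j\big)$. Markov's inequality gives (4).

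**Lemma 1.** *Let the set $S$ of present bulk workers be independent of the current values.*

*(a) If $\mathbb P(i\in S)=q_i$, then the selection probabilities $y$ of any rule that selects at most one offer satisfy (3).*

*(b) Suppose that $(q,y)$ satisfies (3), with all $q_i\le1$. There is a rule that, for every $S\subseteq\{i:q_i>0\}$, selects a bulk offer $a=(i,v)$ with probability at most $y(a)/q_i$, and a tracked offer $a$ with probability at most $y(a)$. If $S$ is balanced for $q$, it selects every offer $a$ with probability at least $(1-6\varepsilon)y(a)$. Given $\pi$, the rule and its selection probabilities for any given $S$ are computable in polynomial time.*

*Proof.* Given $S$, no offer in $A$ is made with probability $\pi(A)\prod_{i\in S}(1-f_i(A))$. Part (a) follows from (2) and Jensen's inequality.

For (b), sample a list from a vertex decomposition of $y$. It suffices to treat the corresponding vertex, which we again call $y$. Let $A$ be the predecessor set of $a$, and put $\Lambda=\Lambda_q(A)$.

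Suppose that $a=(i,v)$ is a bulk offer. Its target probability satisfies

$$y(a)/q_i\le f_i(v)\pi(A)e^{\delta-\Lambda}.$$

Given $S\ni i$, it is the first listed offer to be made with probability

$$f_i(v)\pi(A)\prod_{j\in S\setminus\{i\}}(1-f_j(A)).$$

For a tracked offer, the target $y(a)$ is at most $\Delta e^{-\Lambda}$, where $\Delta=\pi(A)-\pi(A\cup\{a\})$. It is first with probability $\Delta\prod_{j\in S}(1-f_j(A))$.

Accept the first offer using a coin chosen so that its selection probability is the smaller of its target and its probability of being first. This gives the upper bounds.

Apply (4) with $c_j=f_j(A)$, $c=\delta$ and $\zeta=\varepsilon$. Except with probability $\varepsilon$, the products above are at least $e^{-\Lambda-2\varepsilon}$. The selection probability is then at least $1-3\varepsilon$ times the target. Finally, $(1-2\varepsilon)(1-\varepsilon)(1-3\varepsilon)\ge1-6\varepsilon$. ∎

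Next, consider a random walk down a finite tree. Each nonleaf node $w$ has a task law $G_w$ and a period $t(w)\le T:=n-m$, where $m$ is a parameter. Each period occurs at most twice on a path. At an *ordinary* node, a selected bulk worker leaves. At a *signal* node, which occurs only in model B, that worker stays.

Put $u_{w,i}(y)=\sum_\theta G_w(\theta)\sum_vy_{w,\theta}(i,v)$ at ordinary nodes, and $u_{w,i}(y)=0$ at signal nodes. Take variables $q_{w,i}\in[0,1]$ and $y_{w,\theta}$. For every nonleaf $w$, task $\theta$ and child $w'$ of $w$, require that

$$(q_w,y_{w,\theta})\text{ satisfies (3)},\qquad q_{w',i}+u_{w,i}(y)\le q_{w,i},\qquad\sum_iq_{w,i}\le n_{t(w)}.\tag{5}$$

A solution defines held sets $S_w$ as follows. At the root, include each $i$ independently with probability $(1-2\varepsilon)q_{w,i}$. At node $w$, apply Lemma 1(b). Given $S_w$, worker $i$ leaves through selection with some probability $\beta_i\le u_{w,i}(y)/q_{w,i}$. After the move to $w'$, release each remaining $i$ independently with probability $d_i$, where

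$$(1-\beta_i)(1-d_i)=q_{w',i}/q_{w,i}.$$

This is possible by (5). An *overflow* occurs at a nonleaf $w$ if $|S_w|+|R|\ge n_{t(w)}$. Until the first overflow, there is always an unused worker outside $S_w\cup R$ with which to pass.

**Lemma 2.** *Suppose that $m\ge\varepsilon^{-4}$ and $\varepsilon m\ge2|R|+2$. Suppose also that, given the current node, each move is independent of the sets and ordinary selections so far. Given that $w$ is reached, the probability of an overflow at or before $w$ is at most $\varepsilon$. Given also that task $\theta$ is presented at $w$, each offer $a$ is selected, with no such overflow, with probability at least $(1-7\varepsilon)y_{w,\theta}(a)$.*

*Proof.* Given the past and the next node $w'$, a set $J\subseteq S_w$ survives with probability

$$\Big(1-\sum_{i\in J}\beta_i\Big)\prod_{i\in J}(1-d_i)\le\prod_{i\in J}\frac{q_{w',i}}{q_{w,i}},$$

with equality for singletons. By induction, $S_w$ is balanced for $q_w$, given that $w$ is reached.

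Let $\bar w$ be $w$ or an ancestor of $w$. Neither the later moves nor the survival probability of $i$ depend on the other members of $S_{\bar w}$. Thus conditioning on reaching $w$ with $i\in S_w$ gives $S_{\bar w}$ the same law as conditioning on reaching $\bar w$ with $i\in S_{\bar w}$.

Apply (4) with $c_j=1$ and $\zeta=\varepsilon n_{t(\bar w)}/2$. With or without conditioning on $i\in S_w$, the probability of an overflow at or before $w$ is at most

$$2\sum_{k>m}e^{-\varepsilon^2k/2}\le\varepsilon.$$

By the upper bounds in Lemma 1(b), selections of $a$ that come after an overflow have probability at most $\varepsilon y_{w,\theta}(a)$. Subtract this from the lower bound in that lemma. ∎

*Proof of Theorem 1.* Put $\delta=\varepsilon^3$, $B=1/(\varepsilon\delta)$ and $m=rB/\varepsilon$. Any policy earns at most $n_t\Gamma$ in expectation in period $t$. The last $m$ periods are therefore worth at most $m^2\Gamma=r^2\varepsilon^{-10}\Gamma$, and we may assume that $n>m$.

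Cut the tree at depth $T+1$, and let $P_w$ be the probability of node $w$. Subject to (5), maximize

$$\sum_wP_w\sum_{\theta=(z,x)}G_w(\theta)\sum_{(i,v)}x\,M_w(i)\,v\,y_{w,\theta}(i,v).$$

By Lemma 2, a policy earns at least $1-7\varepsilon$ times the value of this program. It remains to bound that value from below.

Simulate an optimal policy, called the *reference run*, which looks only at the redrawn factors of its unused workers. Keep a queue of capacity $B$ for each class. The *depth* of class $(z,k)$ in period $t$ is $k-k_t+1$, where $k_t$ is the smallest class number seen so far. A class is *open* if its depth lies between 1 and $(n-t)/m$. Depths never decrease. When a class closes, release its queue.

In period $t\le T$, if the reference run assigns an active worker, do the same. If it assigns an inactive worker to a task in an open class, call this a *request*. Give the task to the oldest active member of that class's queue, if there is one. Then add the requested worker to the queue, if there is room. In all other cases, pass.

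We hold the reference run's unused workers and the queues. These number at most $n_t+rBn_t/m=(1+\varepsilon)n_t$ at the start of period $t$. Only active workers are assigned.

A request is turned away only if $B$ queued workers are all inactive. Their current draws are independent of the reference run, so this has conditional probability at most $(1-\delta)^B\le\varepsilon$.

Suppose that worker $i$ enters a queue at time $t$ and leaves it at time $\tau$. By optional stopping, we may value the request at $X_t\xi_t(i)M_\tau(i)$ without changing its expected value. If $i$ is served, the condition is the same as at time $t$, and $U_\tau(i)\le\delta<U_t(i)$. By (1), the reward is at least $1-\varepsilon$ times this value.

A class of final depth $d$ is closed to its tasks in at most $md$ periods, and it releases at most $B$ workers on closing. Each resulting loss is at most

$$\delta^{-1}(1-\varepsilon)^{d-2}\max_tX_t\max_{t,i}M_t(i).$$

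Summing over $z$ and $d$ gives expected loss $O(rm\varepsilon^{-2}\delta^{-1})\Gamma=O(r^2\varepsilon^{-10})\Gamma$.

Let $q_w$ and $y_{w,\theta}$ be the conditional holding and selection probabilities of this procedure. By Lemma 1(a), they satisfy (5) after division by $1+\varepsilon$. The program therefore has value at least $(1-O(\varepsilon))\mathrm{OPT}-O(r^2\varepsilon^{-10})\Gamma$. ∎

**Remark 1.** If $X$, $M$ and $\xi$ lie in $[0,1]$, the choice $\varepsilon=n^{-1/11}$ gives loss $O(r^2n^{10/11})$.

Applying the breakpoints of [4] to the current ranking has no such guarantee. Let $n=2ab$, with integers $a\ge2$ and $b\ge1$. The first $ab$ tasks have value 0. Of the remaining tasks, $b$ have value $a$ and the rest have value 1. Half of the workers have constant value 2. The others have value 1 through period $ab$ and form $a$ blocks of size $b$. One uniformly chosen block then jumps to $a$, and the other blocks fall to 0.

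The breakpoint rule spends all the blocks on the zero tasks and earns less than $2n$. Keeping them earns at least $an/2$. Its share of OPT is thus below $4/a$ for every $b$. Since $\Gamma=a^2$, Theorem 1 gives a share tending to 1 as $b\to\infty$.

### 2.2. Model B

In model B, $M\equiv1$ and the tasks $\theta_t$ are independent, with arbitrary laws. With $r=1$ and i.i.d. tasks, this is model III of [4] for any number of independent workers.

The additive term in Theorem 1 can exceed OPT when a few workers or tasks carry much of the reward. The next theorem covers those instances as well.

**Theorem 2.** *In model B, for every $\varepsilon\in(0,1)$, there is a policy with expected total reward at least $(1-\varepsilon)\mathrm{OPT}$. It can be computed and run in time $f(r,\varepsilon)$ times a fixed polynomial in the size of the instance, where $f$ is computable. Within the same time bound, OPT can be approximated deterministically to within a factor $1\pm\varepsilon$.*

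The policy tracks a bounded set of workers and uses them only at exogenous events called signals. Lemma 3 shows that little is lost by this restriction. Lemma 4 shows that the bulk workers need to react to signals only at boundedly many fixed times. Lemmas 5 and 6 then reduce the problem to boundedly many linear programs.

**Normalization.** Rescale so that, for every $z$, the largest mean of the $F_{i,z}$ is 1. If all these means vanish, set the task values under $z$ to 0 and the success rates to 1. Apart from the trivial case, we may also assume that $\mathbb E\max_tX_t=1$. Put

$$\psi=\max_i\mathbb E\max_tX_tp_t(i).$$

Choose a worker of mean 1 for each condition, and evaluate these workers at the largest task. This shows that $\psi\ge1/r$.

The prophet inequality [15] states that, for independent nonnegative variables, some stopping rule earns half of their expected maximum. Holding a single worker therefore gives $\mathrm{OPT}\ge\psi/2$. Losses of order $\varepsilon/r$ or $\varepsilon\psi$ are thus $O(\varepsilon)\mathrm{OPT}$.

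**Key tasks.** Fix an integer $K\ge2$. Let $\mu_t(z,k)$ be the expected number of tasks of class $(z,k)$ after period $t$. A task of that class in period $t$ has *index* $\max\{k,\mu_t(z,k)\}$ if $k\ge1$. Tasks with value above 2 have index 0, and tasks with value 0 have infinite index. A task is *key* if its index is at most $K$.

Since $\mathbb P(\max_tX_t>2)\le1/2$, independence gives

$$\sum_t\mathbb P(X_t>2)\le\log2,\qquad\sum_t\mathbb E[X_t;X_t>2]\le2.$$

Each class with $1\le k\le K$ has at most $K+1$ key tasks in expectation. Hence

$$\mathbb E[\text{number of key tasks}]\le3rK^2,\qquad\mathbb E\sum_{t\text{ key}}X_t\le6rK^2.\tag{6}$$

**Tracked workers.** Put $\alpha=\varepsilon/(r^2K^4)$ and $L=16rK^3/(\varepsilon\alpha)$. Partition the workers into *groups* so that any two members $i,j$ of a group satisfy

$$|Q_{i,z}(1/K)-Q_{j,z}(1/K)|\le\alpha,\qquad\Big|\int(v-c)^+\,d(F_{i,z}-F_{j,z})(v)\Big|\le\alpha\tag{7}$$

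for all $z$ and all $c\le1/\alpha$. The quantiles lie in $[0,K]$. For $c\ge0$, the functions $\int(v-c)^+dF_{i,z}$ are 1-Lipschitz with values in $[0,1]$, and the case $c<0$ reduces to $c=0$. Rounding on a grid therefore gives a number of groups bounded in terms of $K$, $r$ and $\varepsilon$.

Let $R$ contain $L$ workers from each group, or the whole group if it is smaller. Define, in order,

$$N_1=3rK^2+4|R|^3\varepsilon^{-3},\qquad\gamma=\varepsilon2^{-|R|},\qquad N_2=6N_1/\gamma,\qquad D=|R|N_2/\varepsilon,$$

$$N_3=(|R|+2)^{N_2},\qquad N_4=(D+1)^{|R|N_3},\qquad H=N_3^2N_4^2/\varepsilon^3,$$

$$\delta=\frac{\varepsilon}{HDN_2},\qquad B=\frac1{\varepsilon\delta},\qquad m=2rB^2,\qquad T=n-m.$$

Compute an integer $K'>m$ such that

$$rK\sum_{k>K'/(2m)}2(2mk+1)(1-\varepsilon)^{k-1}\le\varepsilon/r.\tag{8}$$

Starting from $K_1=2$, let $K_{l+1}$ be the value of $K'$ obtained from $K=K_l$, for $l\le1/\varepsilon$. All these numbers can be bounded by a computable function of $r$ and $\varepsilon$. If $n\le K_{1/\varepsilon+1}$, solve the problem by backward induction. Assume otherwise from now on.

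**Signals and epochs.** The *levels* are the positive multiples of $\varepsilon\psi/|R|$ up to $2\psi$. For $j\in R$ and a level $\lambda$, call period $t\le T$ *late* for $(j,\lambda)$ if

$$\sum_{t<s\le T}\mathbb P(X_sp_s(j)\ge\lambda)<|R|/\varepsilon^2.$$

Every period is late for $\lambda=2\psi$, because the sum is then at most $\log2$.

A *signal* occurs in period $t\le T$ if the task is key, or if $X_tp_t(j)\ge\lambda$ for some pair for which $t$ is late. Values of used workers are simulated for this purpose. Signals in different periods are independent, and their expected number is at most $N_1$.

If a period has signal probability above $\gamma$, call it *sure* and declare that it always has a signal. Write $\gamma_t$ for the resulting signal probability.

Split each period into a *signal stage* followed by an *ordinary stage*. Each stage of a sure period is an *epoch* by itself. Cut the other periods greedily into intervals with $\sum\gamma_t\le\gamma$, and make the stages of each interval an epoch. There are at most $N_1/\gamma$ sure periods, and hence at most $N_2$ epochs.

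**The relaxed problem.** Its state is a pair $(h,S)$ of tracked and bulk sets, initially containing all workers. Its stages have independent data.

- At the signal stage of period $t$, with probability $\gamma_t$, a task and values are drawn from their law given a signal. We may assign a member of $h$, who leaves, or an active member of $S$, who stays. We may also pass.
- At the ordinary stage, a task and bulk values are drawn from their law given no signal. The task has value zero if the period is sure. We may assign an active member of $S$, who leaves, or pass. We then release bulk workers so that $|S|\le(1+\varepsilon)n_{t+1}$.
- After period $T$ we receive $\Phi(h)$. This is the optimal reward in the last $m$ periods of the original problem when only members of $h$ earn rewards.

Backward induction over subsets of $R$ computes $\Phi$. Let $V^*$ be the optimal value of the relaxed problem.

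**Lemma 3.** *For some $l\le1/\varepsilon$, the choice $K=K_l$ gives $V^*\ge(1-O(\varepsilon))\mathrm{OPT}$.*

*Proof.* Attach three numbers to each assignment of an optimal policy: $n_t$, $1/U_t(i)$, and the index of the task. The intervals $(K_l,K_{l+1}]$ are disjoint. For one of them, the assignments having any of their three numbers in that interval earn at most $3\varepsilon\,\mathrm{OPT}$. Fix this interval $(K,K']$ and abandon those assignments.

We construct a strategy on the original task sequence that uses tracked workers only at signals, and bulk workers only when active. It holds at most $(1+\varepsilon)n_t$ bulk workers and receives $\Phi(h)$ at the end. Such a strategy can be played in the relaxed problem: use the signal stage when there is a signal, use the ordinary stage otherwise, and pass at the other stage.

In each group with more than $L$ members, choose $\varepsilon L$ of its tracked members uniformly as *reserves*. Set $K$ of these reserves aside for the end. Independently, mark each period for the queues with probability $\varepsilon$, or for one tracked worker, with probability $\varepsilon/|R|$ for each.

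Simulate the optimal policy as a reference run, showing it independent copies of the reserves' values. The run is independent of the choice of reserves and marks. The true values of the reserves, and of workers it has already used, are independent of the run given the tasks.

Abandon every reference assignment that uses a reserve or occurs in a marked period. This costs at most $3\varepsilon\,\mathrm{OPT}$. Treat the remaining assignments in periods $t\le T$ as follows.

*(i) The worker $j$ is tracked.* Let $\lambda$ be the largest level not exceeding the reward, and abandon the assignment if there is none. If $t$ is late for $(j,\lambda)$, make the assignment now. Otherwise, $j$ waits for a period $s$ that is marked for $j$, is late for $(j,\lambda)$, and has $X_sp_s(j)\ge\lambda$.

In the second case, the probabilities $\mathbb P(X_sp_s(j)\ge\lambda)$ over the late periods sum to at least $|R|/\varepsilon^2$. The wait therefore fails with probability at most $e^{-1/\varepsilon}\le\varepsilon$. Rewards of at least $2\psi$ never wait, so rounding to levels costs at most $\varepsilon\psi$ in total.

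*(ii) The worker is bulk and active.* Make the assignment now.

In the next two cases, the bulk worker is inactive. Since $K'>1/\delta$, its draw satisfies $U_t(i)\ge1/K$, so its value is at most $Q_{i,Z_t}(1/K)\le K$.

*(iii) The task is key.* Substitute an unused reserve $j$ from the same group, not set aside, with $U_t(j)\le1/K$. By (7), this loses at most $\alpha X_t$.

If there have been at most $\varepsilon L/4$ earlier key tasks, at least $\varepsilon L/4$ candidates remain. By (6) and Markov's inequality, the probability of failure, given the current task, is at most

$$\frac{12rK^2}{\varepsilon L}+(1-1/K)^{\varepsilon L/4}\le\frac{16rK^2}{\varepsilon L}=\frac\alpha K.$$

The expected total loss is at most $2\alpha\cdot6rK^2=O(\varepsilon/r)$.

*(iv) The task has class $(z,k)$ and index above $K'$.* If $\mu_t(z,k)<2mk$, then $k>K'/(2m)$, and we abandon the assignment. By (8), this costs at most $\varepsilon/r$ in total.

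Otherwise, treat it as a request, using the queue procedure from the proof of Theorem 1. Class $(z,k)$ is now open while $mk\le n-t$, so the queues hold at most $rBn_t/m\le\varepsilon n_t$ workers. In a period marked for the queues, also give the task to the oldest active member of its class's queue.

As before, a request is turned away with probability at most $\varepsilon$, and a served request earns at least $1-\varepsilon$ times its reference reward. An admitted request is followed by at least $2mk-mk\ge m$ expected tasks of its class before the class closes. Each such task is marked for the queues and finds the oldest member active with probability $\varepsilon\delta$. Any $B$ of these successes suffice to serve the request.

Continue these trials fictitiously after the request is served. They are independent, and their expected number of successes is at least $\varepsilon\delta m\ge2B$. By Chebyshev's inequality, the request remains unserved with probability at most $2/B\le\varepsilon$.

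*The last $K$ periods.* The assignments with $K<n_t\le m$ have already been abandoned. After period $T$, continue the reference run on simulated data until it has a set $S^*$ of $K$ workers. Members of $S^*$ from groups of size at most $L$ still belong to $h$. Replace each other member by a distinct set-aside reserve from its group, obtaining $S'\subseteq h$.

Let $V(\cdot)$ be the optimal reward of $K$ given workers on the last $K$ tasks. Then $\Phi(h)\ge V(S')$, while the reference run earns at most $\mathbb EV(S^*)$ there.

To compare these values, change one worker's distributions at a time. Fix a task with value $x>0$, the other workers' values, and the continuation values. The maximum in the optimality equation has the form $a+x(\xi-c)^+$, where $a\ge0$ is the best alternative and $xc\le a$.

By (7), changing the law of $\xi$ changes its mean by at most $\alpha x$ if $c\le1/\alpha$. Otherwise, the change is at most $x\le\alpha a$. If only this worker remains, the change is at most $\alpha x$. Since $\mathbb EX_t\le1$ and $\mathbb Ea\le K^2$, each step of backward induction adds at most $\alpha(1+K^2)$ to the error. Over $K$ periods and $K$ replacements,

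$$|V(S')-V(S^*)|\le2\alpha K^4\le2\varepsilon/r.$$

Adding all the losses proves the lemma. ∎

Fix optimal deterministic Markov rules for the relaxed problem. Define the *delayed policy* as follows. In an epoch that begins with tracked set $h$, it uses the optimal rule for $h$ and the current $S$ at every ordinary stage and at the first signal. It passes at later signals in that epoch. Its bulk set thus ignores the signals until the epoch ends.

**Lemma 4.** *The delayed policy earns at least $(1-\varepsilon)V^*$.*

*Proof.* Let $V_s$ be the optimal value function before stage $s$. Under the delayed policy, let $(h_s,S_s)$ be the state and $\mathcal F_s$ the history before that stage. Let $o_s$ be the reward if the stage is ordinary, and zero otherwise. For each fixed $h'\subseteq R$, put

$$\Delta_s(h')=V_s(h',S_s)-\mathbb E[o_s+V_{s+1}(h',S_{s+1})\mid\mathcal F_s].$$

The optimality equation gives $\Delta_s(h')\ge0$, since passing at a signal is allowed. Telescoping gives

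$$\sum_s\mathbb E\Delta_s(h')\le V_1(h',S_1)\le V^*.$$

The total loss of a policy is the expected sum of its shortfalls in the optimality equation. The shortfall at stage $s$ is zero unless a signal has occurred earlier in the same epoch. In that event it equals $\Delta_s(h_s)\le\sum_{h'}\Delta_s(h')$.

This event has probability at most $\gamma$. It is independent of every $\Delta_s(h')$, because these depend only on the state at the start of the epoch and the subsequent ordinary data. The total loss is at most $\gamma2^{|R|}V^*=\varepsilon V^*$. ∎

The *outcome* of an epoch is the tracked worker assigned in it, or 0 if there is none. For a sequence $\nu$ of outcomes, let $h(\nu)$ be the remaining tracked set. There are at most $N_3$ such sequences.

Form a tree with nodes $w=(\nu,s)$, where $s$ is a stage of the epoch following $\nu$. Its leaves are the complete sequences. A *table* $\sigma$ gives, for each incomplete $\nu$, a probability vector $b_\nu$ on $h(\nu)\cup\{0\}$ whose entries are multiples of $1/D$. There are at most $N_4$ tables. A table determines the probability $P_w$ of each node.

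Call a stage *live* if it is ordinary or carries the first signal of its epoch. Let $e_s$ be the probability of this event, and let $G_s$ be the conditional task law. At a signal node, the members of $h(\nu)$ make offers with their conditional law given the signal and the task. Given the task, the absence of a signal is a product event or is impossible. Hence $\pi(A)$ is computable in polynomial time. At an ordinary node, no tracked offers are made.

The linear program $\mathrm{LP}(\sigma)$ maximizes

$$\sum_{w=(\nu,s)}P_we_s\sum_{\theta=(z,x)}G_s(\theta)\sum_{(i,v)}xv\,y_{w,\theta}(i,v)+\sum_{\text{leaves }\nu}P_\nu\Phi(h(\nu))\tag{9}$$

subject to (5) and

$$\sum_se_s\sum_\theta G_s(\theta)\sum_vy_{(\nu,s),\theta}(j,v)\le b_\nu(j)\qquad(j\in h(\nu)).\tag{10}$$

In (10), $s$ ranges over the signal stages of the epoch following $\nu$.

**Lemma 5.** *Some table $\sigma$ gives $\mathrm{LP}(\sigma)$ a value of at least $(1-O(\varepsilon))V^*$.*

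*Proof.* Let $\omega$ denote the data of all ordinary stages. For every node $w=(\nu,s)$, define $S_w(\omega)$ as the bulk set that the delayed policy would hold there if the outcomes were $\nu$. Let $y_{w,\theta}(\omega)$ be the selection probabilities of its rule in that state, given that the stage is live with task $\theta$. Both depend only on ordinary data before stage $s$. By Lemma 1(a), $(\mathbf 1_{S_w},y_{w,\theta}(\omega))$ satisfies (3).

Given $\omega$ and $\nu$, the probability $b_\nu(j;\omega)$ of outcome $j\in h(\nu)$ is the left side of (10) at $y(\omega)$. These probabilities define node probabilities $P_w(\omega)$, which also depend only on earlier ordinary data. The delayed policy's expected reward is consequently the mean of (9) evaluated at $P(\omega)$ and $y(\omega)$.

*Rounding to a table.* For each $j\in h(\nu)$, round $(1-\varepsilon/N_2)b_\nu(j;\omega)$ up to a multiple of $1/D$. Give outcome 0 the remainder. Since $|R|/D=\varepsilon/N_2$, every outcome keeps at least a fraction $1-\varepsilon/N_2$ of its probability. In the resulting table $\sigma(\omega)$, every node has probability at least $(1-\varepsilon)P_w(\omega)$.

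For each table $\sigma$, put

$$\eta_\sigma=\mathbb P(\sigma(\omega)=\sigma)+\varepsilon/N_4,\qquad\mathbb E_\sigma Y=\mathbb E[Y;\sigma(\omega)=\sigma]/\eta_\sigma.$$

Then $1\le\sum_\sigma\eta_\sigma\le1+\varepsilon$. By Cauchy–Schwarz,

$$\mathbb E_\sigma Y\le(N_4\,\mathbb EY^2/\varepsilon)^{1/2}.\tag{11}$$

Set $q^0_w=\mathbb E_\sigma\mathbf 1_{S_w}$ and $y^\sigma=\mathbb E_\sigma y(\omega)$. By convexity, these satisfy (3). Moreover, $(1-\varepsilon)y^\sigma$ satisfies (10).

*Repairing the effect of conditioning.* The table depends on future data, so the middle constraint in (5) may fail. Restore it by setting

$$q^\sigma_{w,i}=\max_{w'}\Big(q^0_{w',i}+\sum_{w\le\bar w<w'}u_{\bar w,i}(y^\sigma)\Big).$$

Here $w'$ ranges over $w$ and its descendants, and the sum runs along the path. Since $q^\sigma\ge q^0$, constraint (3) still holds. We claim that, for every bulk set $J$,

$$\sum_{i\in J}(q^\sigma_{w,i}-q^0_{w,i})\le C_0\,(\mathbb E|J\cap S_w|)^{1/2},\qquad C_0=N_3(N_4/\varepsilon)^{1/2}.\tag{12}$$

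Split $J$ into at most $N_3$ parts so that, within each part, the maximizing nodes $w'(i)$ lie on a single path to a leaf. On that fixed path, let $a_{\bar w,i}(\omega)$ indicate that $i$ is assigned at the ordinary node $\bar w$. Put it equal to zero at signal nodes. Pathwise,

$$\mathbf 1\{i\in S_{w'(i)}\}+\sum_{w\le\bar w<w'(i)}a_{\bar w,i}\le\mathbf 1\{i\in S_w\}.$$

The contribution of this part to (12) is therefore at most $\mathbb E_\sigma Y$, where

$$Y=\sum_{\bar w\ge w}\ \sum_{i:\,\bar w<w'(i)}\big(u_{\bar w,i}(y(\omega))-a_{\bar w,i}\big),$$

with $\bar w$ on the path and $i$ in the part. Each inner sum is the conditional mean of a zero–one variable minus that variable. These sums are martingale differences. Thus $\mathbb EY^2$ is at most the expected number of assignments counted, which is at most $\mathbb E|J\cap S_w|$. Now (11) proves (12).

At the root, (12) shows that at most $C_0^2/\varepsilon^2$ workers have $q^\sigma_{w,i}>1+\varepsilon$. Let $I$ be the union of these exceptional sets over all tables. Then $|I|\le H$, and outside $I$ every coordinate of every $q^\sigma$ is at most $1+\varepsilon$. Applying (12) to all bulk workers, and using $m\ge2C_0^2/\varepsilon^2$, gives

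$$\sum_iq^\sigma_{w,i}\le(1+2\varepsilon)n_{t(w)}.$$

*The exceptional workers.* For $i\in I$, replace the coordinates at every node $(\nu,s)$ by the delayed policy's holding and selection probabilities at stage $s$, averaged over $\omega$ and over the outcomes. These satisfy the middle constraint in (5), and they satisfy (3) for sets of offers from $I$. Under every table, their contribution to (9) equals the delayed policy's expected reward from $I$.

To check (3) for the combined vector, split $A$ into its offers $A_1$ from $I$ and the rest $A_2$. Put $x_1=\Lambda_q(A_1)\le\delta H\le\varepsilon$ and $x_2=\Lambda_q(A_2)$. By (2),

$$\rho_q(A)\ge1-g(x_1)+g(x_1)\big(1-\pi(A_2)g(x_2)\big)\ge(1-\varepsilon)\,y(A).$$

So multiplying $y$ by $1-\varepsilon$ secures both (3) and (10). Since $H\le\varepsilon m$, dividing both $q$ and $y$ by $1+3\varepsilon$ then gives a feasible solution of $\mathrm{LP}(\sigma)$.

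Finally, sum the objective values with weights $\eta_\sigma$. The conditioned terms recombine into unconditional expectations, and each node probability has fallen by at most a factor $1-\varepsilon$. The terminal rewards and the rewards of $I$ are also covered, since $\mathbb E_\sigma1\le1$ and $\sum_\sigma\eta_\sigma\ge1$. The weighted sum is at least $(1-\varepsilon)^2/(1+3\varepsilon)$ times the delayed policy's reward. Lemma 4 and $\sum_\sigma\eta_\sigma\le1+\varepsilon$ finish the proof. ∎

**Lemma 6.** *Every feasible solution of $\mathrm{LP}(\sigma)$ yields a policy for the original problem that earns at least $1-O(\varepsilon)$ times its objective value.*

*Proof.* Simulate the values of used workers. If a period has a signal, give its data to the signal stage and simulate the ordinary stage. Otherwise, give its data to the ordinary stage. This produces the independent stage data of the relaxed problem. Run the procedure of Lemma 2, selecting only at live stages.

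We first make the outcomes follow the table. Within an epoch, the bulk sets do not depend on its signals. Given those sets and the ordinary data, tracked worker $j$ is selected in the epoch with a computable probability $\beta_j$. Lemma 1(b) and (10) give $\beta_j\le b_\nu(j)$.

If $j$ is selected, the outcome is $j$. If no tracked worker is selected, declare outcome $j$ with probability

$$\frac{b_\nu(j)-\beta_j}{1-\sum_{j'}\beta_{j'}},$$

and outcome 0 otherwise. A declared worker is dropped from $h$. The outcome now has law $b_\nu$ regardless of the bulk sets and ordinary data, so Lemma 2 applies. Whether a stage is live is independent of its node and of the sets so far.

Carry out each selection when possible, and pass otherwise. After an overflow, assign arbitrarily. If there is no overflow, finish with the policy attaining $\Phi(h(\nu))$. By Lemma 2, the selections and terminal reward obtained without overflow are worth at least $1-7\varepsilon$ times (9).

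A selection can be impossible for two reasons.

First, it may occur at a simulated ordinary stage. In a sure period, its reward is zero. In any other period, this has probability $\gamma_t\le\varepsilon$, independently of the selection.

Second, the bulk worker may have been used at an earlier signal. Condition on the nodes, bulk sets and ordinary data up to the selection. Before conditioning on an epoch's outcome, a given bulk worker is selected at its signal with probability at most $\delta$. An outcome of positive probability has probability at least $1/D$, so conditioning on it raises this bound to at most $\delta D$. The later history depends on that signal only through the outcome. Summing over epochs, the conditional probability of prior use is at most $\delta DN_2\le\varepsilon$. ∎

*Proof of Theorem 2.* Solve $\mathrm{LP}(\sigma)$ for every $K_l$ with $l\le1/\varepsilon$ and for every table. Apply Lemma 6 to the best solution. By Lemmas 3 and 5, its objective value is at least $(1-O(\varepsilon))\mathrm{OPT}$. By Lemma 6, it is at most $(1+O(\varepsilon))\mathrm{OPT}$ for small $\varepsilon$, and the resulting policy earns $(1-O(\varepsilon))\mathrm{OPT}$.

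The number of programs is bounded in terms of $r$ and $\varepsilon$. Each has at most $N_3(2n+1)$ nodes and is solved in polynomial time as explained after (3). Computing $\Phi$ takes $2^{O(|R|)}$ times a polynomial in the input size and $m$. This gives the stated running time. ∎

**Remark 2.** Exact solution of model B is NP-hard even for $r=1$ and deterministic tasks. Give task $n-k+1$ value 1 and all other tasks value 0. Then

$$\mathrm{OPT}=\max_{|S|=k}\mathbb E\max_{i\in S}\xi(i),$$

and deciding whether this reaches a given target is NP-hard [16, Theorem 1].

The function $f$ cannot be made polynomial in $r$ for every fixed $\varepsilon$ unless $\mathrm P=\mathrm{PSPACE}$. In the matching problem of [17], arrival $t$ appears independently with a given probability and has given edge weights. Take $Z_t=t$, let $X_t$ indicate its appearance, and let $F_{i,t}$ be the point mass at its weight to resource $i$. Add one zero worker per arrival and one final zero task per resource. The optimal values agree, and approximating this value within some absolute constant is PSPACE-hard [17, Theorem 1.1].

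## 3. Conclusion

For finitely supported nonnegative data, the SSAP with time-dependent random success rates admits near-optimal policies without a fixed order among the workers. With dependent tasks and martingale factors on an explicit scenario tree, the loss is an $\varepsilon$ fraction of the optimum plus a term on the scale of $r^2\varepsilon^{-10}$ single rewards. With independent tasks and independently redrawn workers, there is an efficient approximation scheme for each fixed number of conditions.

Three questions remain. The first is whether the additive term in Theorem 1 can be removed for fixed $r$. The second is whether the scenario tree can be replaced by a compact Markov chain. The third is whether the dependence on $\varepsilon$ in Theorem 2 can be reduced to a single exponential.
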